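# The worst case of the simplicial covering algorithm for concave minimization over a polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Meyer's simplicial covering algorithm minimizes a concave function over a polytope of $\mathbb R^n$. It is finite because the extreme points span only finitely many simplices. We show that this counting argument is essentially sharp when $n\ge3$. On a polytope with at most $N$ extreme points, where $N\ge12n$, at most $(n+1)(3N/n)^n$ distinct simplices are subdivided, and we construct polytopes on which at least $\lfloor N/(6n)\rfloor^n$ are. For fixed $n$ and $m$ constraints, the worst case lies between the orders $m^{(n-2)\lfloor n/2\rfloor+2}$ and $m^{n\lfloor n/2\rfloor}$, although there are only $O(m^{\lfloor n/2\rfloor})$ extreme points. The lower bounds hold for the objective $-x_n^2$ and for every rule that subdivides via an extreme point of the smallest face containing the solution of the bounding problem. If the waiting simplices are not checked for repetition, at least $2^{\lfloor (N-n)/2\rfloor}$ iterations can occur for each $n\ge3$, whereas in the plane there are at most $21N+1$.

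**Key Words:** concave minimization, simplicial covering algorithm, worst-case complexity.

## Résumé

Nous montrons qu'en dimension fixée $n\ge3$, l'algorithme de recouvrement simplicial de Meyer subdivise dans le pire cas $\Theta(N^n)$ simplexes distincts, où $N$ est le nombre de points extrêmes du polytope. La borne inférieure vaut pour tout choix du point de subdivision parmi les points extrêmes de la plus petite face contenant la solution du problème d'évaluation.

**Mots clés :** minimisation concave; recouvrement simplicial; complexité dans le pire cas.

## 1 Introduction

We consider the problem

$$(CP)\qquad f^*=\min\{f(x)\mid x\in P\},$$

where $f$ is concave on $\mathbb R^n$ and $P$ is a full-dimensional polytope with $m$ constraints and $N$ extreme points. It can be solved by evaluating $f$ at every extreme point, and for fixed $n$ the upper bound theorem of McMullen [11] gives $N=O(m^{\lfloor n/2\rfloor})$. This is a natural benchmark for any finite method.

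Simplicial branch-and-bound goes back to Horst [6]. Its convergence under $\omega$-subdivisions was established by Locatelli and Raber [9], and Kuno and Ishihama [8] treat a wider family of rules. Finite partitioning variants were given by Benson [4], Benson and Sayin [5], Nast [14] and Locatelli and Thoai [10]. Overlapping simplices were used by Horst, Thoai and de Vries [7]. For overlapping cones and the cycling that they may cause, see Meyer [12].

The work closest to ours is the covering algorithm of Meyer [13]. It minimizes the affine interpolant of $f$ over the feasible part of a simplex, obtaining a point $\omega$. It then subdivides via an extreme point of the face of $P$ containing $\omega$, even if that extreme point lies outside the simplex. Finiteness is proved by counting simplices. Meyer notes that the extreme point can be chosen with some freedom inside the face. He also reports large iteration counts, which he tentatively attributes to long sequences of iterations with the same lower bound. We know of no published lower bound on the number of simplices subdivided by this algorithm.

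In this paper we show that, for $n\ge3$, no use of this freedom can substantially improve on the counting argument.

- In terms of $N\ge12n$, the worst-case number of distinct subdivided simplices is $(N/n)^n$, up to a factor $2^{O(n)}$ (Theorem 1).
- In terms of $m$, with $n$ fixed, the exponent lies between $(n-2)\lfloor n/2\rfloor+2$ and $n\lfloor n/2\rfloor$ (Theorem 2). It is thus $n^2/2-O(n)$, against $\lfloor n/2\rfloor$ for the number of extreme points.
- The search for repeated simplices, which [13] adds for efficiency only, makes the difference between polynomial and exponential growth already in dimension three (Theorem 3).

In the plane, by contrast, the number of iterations is at most linear in $N$ (Theorem 4). In our examples $f(x)=-x_n^2$ and $P$ lies in the unit simplex, so a single linear program would solve them. The bounds are in terms of $N$ and $m$; we make no claim about the size of the coefficients.

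The construction exploits the fact that two branches of a covering can meet again. We build $K$ branches that lead to the same simplex. We then split a vertex of that simplex into $K$ nearby points, so that each branch selects its own. The resulting simplices are distinct, but so close that the operation can be repeated on all of them with the same new points. Each vertex thus becomes a register recording the branches taken. To store $K^{\lfloor n/2\rfloor}$ values in one register with few constraints, we adapt an extended formulation of a parabola due to Bach, Disser, Huiberts and Mosis [2]. They used it to prove a lower bound for all pivot rules of the active-set method.

Section 2 describes the algorithms and shows how to force their steps. Section 3 builds the instances, and Section 4 counts their simplices. Section 5 treats repeated simplices and the plane, and Section 6 concludes.

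## 2 Basic operations

We define the class of runs in Section 2.1, introduce two geometric configurations in Section 2.2, and show in Section 2.3 that they determine the behaviour of every run.

### 2.1 Admissible runs

As in [13], the initial simplex $S_0$ is the smallest set $\{x: x_i\ge d_i\ (i=1,\dots,n),\ \sum_i x_i\le d_0\}$ containing $P$. For a simplex $S$, let $f_S$ be the affine function that agrees with $f$ at the vertices of $S$. Let $\alpha(S)$ be the minimum of $f_S$ over $S\cap P$, and let $\omega(S)$ be a minimizer. The subdivision of $S$ via a point $v$ generates one *son* for each vertex of $S$ on which $v$ has a positive barycentric coordinate. In that son, $v$ replaces the vertex.

A run starts from $S_0$, and each iteration subdivides one generated simplex. A simplex generated several times may be subdivided up to as many times. The run is *admissible* if the following conditions hold.

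**(R1)** The subdivision point $v$ of $S$ is an extreme point of the smallest face of $P$ containing $\omega(S)$, and $f_S(v)<f(v)$. In particular, $v$ is not a vertex of $S$.

**(R2)** Every generated simplex with $\alpha(S)<f^*$ is subdivided at least once.

**(R3)** A simplex $S$ is subdivided only if $\alpha(S)<f(u)$ for each of its vertices $u$ that lies in $P$.

The order of the simplices and the choice of $v$ are otherwise arbitrary, and may use complete knowledge of the instance.

Meyer's algorithm selects a simplex of smallest bound and takes for $v$ an extreme point $\omega'(S)$ minimizing $f_S$ over the face. Its runs are admissible, with the usual convention that a simplex is dropped once its bound reaches the value of a feasible point at which $f$ has been evaluated. This convention matters only for the upper bounds. Our lower bounds do not use (R3), and they use (R1) only when $\alpha(S)<f^*$.

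**Proposition 1** *An admissible run subdivides at most $(n+1)\binom{N+n}{n}$ distinct simplices.*

**Proof.** If all vertices of $S$ are feasible, then $\alpha(S)$ is the least of their values, and $S$ is not subdivided by (R3). A subdivided simplex therefore has a vertex outside $P$, which must be one of the $n+1$ vertices of $S_0$. Its other vertices are taken among at most $N+n$ points. □

### 2.2 Bases and pivots

Let $e_1,\dots,e_n$ be the unit vectors. A *base* is a set $B$ of $n$ points whose affine hull is a hyperplane not parallel to $e_n$. Every point can then be written uniquely as

$$x=\sum_{u\in B}\lambda_u(x)\,u+h_B(x)\,e_n,\qquad \sum_{u\in B}\lambda_u(x)=1. \tag{1}$$

We call the $\lambda_u$ the *weights* and $h_B$ the *height*. A point is *over* $B$ if its weights and its height are all positive. We write $B-u+v$ for the set obtained by replacing $u$ by $v$.

The linear part of an affine function $g$ is denoted by $\bar g$. A function *exposes* a subset $G$ of a finite set $V$ if $G$ is its set of maximizers in $V$. A *positive combination* has all its coefficients strictly positive.

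Let $B\subseteq V$ be a base. There are two kinds of *pivots* in $V$.

- $(B;w)$ is a *vertex pivot* if $w$ is over $B$ and the *witness* $h_B$ exposes $\{w\}$.
- $(B;a,b)$ is an *edge pivot*, with *opposite point* $u\in B$, if two conditions hold. First, the open segment $(a,b)$ meets the hyperplane $\lambda_u=0$ in exactly one point, at which the height and all other weights are positive. Second, for some $c>0$, the *witness* $h_B+c\lambda_u$ exposes $\{a,b\}$.

A *certificate* of a vertex pivot consists of $n$ independent linear forms, each maximized over $V$ at $w$, of which $\bar h_B$ is a positive combination.

A certificate of an edge pivot consists of $n+1$ linear forms. Of these, $n-1$ are independent and expose $\{a,b\}$, and $\bar h_B$ is a positive combination of them and $-\bar\lambda_u$. The other two expose $\{a\}$ and $\{b\}$.

The existence of a certificate implies the condition on the witness. Conversely, a pivot with witness $g$ has a certificate whose forms are as close to $\bar g$ as desired. For a vertex pivot, take a basis of forms close to $\bar g$ with mean $\bar g$. For an edge pivot, do the same in the space of forms vanishing on $b-a$, and add two small perturbations of $\bar g$ with opposite signs on $b-a$. Pivots with the same witness can share this certificate.

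### 2.3 Forced subdivisions

Let $B_0=\{0,e_1,\dots,e_{n-1}\}$. Let $V\supseteq B_0$ be a finite set whose other points are over $B_0$. Consider a nonempty family of pivots in $V$ and a finite set $\mathcal L$ of linear forms containing a certificate of each. For $M>0$, define

$$Q=\{x:\ell(x)\le\max_V\ell\ \text{ for all }\ell\in\mathcal L\},\qquad S(B)=\operatorname{conv}(B\cup\{Me_n\}).$$

**Proposition 2** *Let $f(x)=-x_n^2$ and $\rho\ge1$. For all large $M$ we have $\operatorname{conv}V\subseteq Q\cap S(B_0)$, and the following holds for every polytope $P$ between these two sets and every pivot of the family, with $S=S(B)$.*

*(a) $\alpha(S)<\rho f^*<0$.*

*(b) The point $\omega(S)$ is unique. For a vertex pivot it is $w$, which is an extreme point of $P$ interior to $S$. For an edge pivot, $[a,b]$ is an edge of $P$, and $\omega(S)$ lies in the relative interiors of this edge and of the facet of $S$ opposite to $u$.*

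*(c) If $v\in V\setminus B$ has positive weight on $y\in B$, then $S(B-y+v)$ is a son of $S$ in the subdivision via $v$.*

**Proof.** Let $\lambda_y^M$ ($y\in B$) and $h^M/M$ be the barycentric coordinates in $S$. They solve the system (1) with its last equation replaced by $\sum_y\lambda^M_y+h^M/M=1$. Hence $\lambda^M_y\to\lambda_y$ and $h^M\to h_B$ as $M\to\infty$. This gives (c) and, when applied to $B_0$, the inclusion. Moreover,

$$-f_S/M=h^M+\frac1M\sum_{y\in B}y_n^2\lambda_y^M\longrightarrow h_B. \tag{2}$$

Let $x^M$ be $w$, or the point where $(a,b)$ meets the hyperplane $\lambda^M_u=0$. For large $M$, it has the position in $S$ described in (b).

For a vertex pivot, the $n$ inequalities of the certificate are tight at $x^M$. For an edge pivot, its first $n-1$ inequalities and $\lambda_u^M\ge0$ are tight. In both cases these $n$ inequalities are valid on $S\cap P$. Their outer normals are independent; for an edge pivot this is because only $\bar\lambda^M_u$ is nonzero on $b-a$. By (2), $-\bar f_S$ is a positive combination of these normals for large $M$. Therefore $x^M$ is the unique minimizer of $f_S$ over $S\cap P$.

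For a vertex pivot, the certificate shows that $w$ is extreme in $P$. For an edge pivot, its first $n-1$ inequalities define a face of $P$ contained in the line $ab$, and the other two confine this face to $[a,b]$. This proves (b).

By (2), $-\alpha(S)/M$ has a positive limit. On the other hand, some form of $\mathcal L$ has a positive coefficient of $x_n$, so $x_n$ is bounded on $Q\cap S(B_0)$ independently of $M$. Thus $f^*$ stays bounded. It is negative because $V\ne B_0$, and (a) follows. □

Dividing the last coordinate by $M$ turns $S(B_0)$ into the unit simplex and changes $f$ only by a positive factor. Neither change affects a run. Since $P$ contains $B_0$, the unit simplex is then exactly the initial simplex of Section 2.1. We may therefore work with $S_0=S(B_0)$.

## 3 Construction

Throughout this section $n\ge3$ and $K\ge2$. We describe the building blocks in Sections 3.1 and 3.2 and assemble them in Section 3.3.

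### 3.1 Modules

A base $B\subseteq V$ is a *roof* of $V$ if $h_B$ exposes $B$. A *module* with input $B$ consists of:

- finitely many new points over $B$;
- some pivots in the set formed by $B$ and the new points;
- a roof $B'$ of that set, called the *output*.

Each module depends on a parameter $\tau>0$. The weights of the new points with respect to $B$ are fixed, and their heights are proportional to $\tau$. In all our modules, the witnesses and $h_{B'}$ tend to $h_B$ as $\tau\to0$.

**Proposition 3** *Let $B$ be a roof of $V$, and add to $V$ the points of a module with input $B$. For small $\tau$, the pivots of $V$ and those of the module are pivots of the enlarged set, with the same witnesses, and $B'$ is a roof of it.*

**Proof.** An old witness exposes at most two points, and $|B|\ge3$. It is therefore strictly below its maximum on the relative interior of $\operatorname{conv}B$, which contains the limits of the new points. The new witnesses and $h_{B'}$ tend to $h_B$, which is zero on $B$ and negative on $V\setminus B$. For small $\tau$ they have no maximizer in $V\setminus B$. □

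Starting from $V=B_0$, we can thus attach any finite sequence of modules, each to the output of the preceding one. All added points are over $B_0$.

#### 3.1.1 The stack

Choose $y\in B$. The only new point is $w$, the barycenter of $B$ plus $\tau e_n$, and the only pivot is $(B;w)$. The output is $B-y+w$. Its height $h_B-n\tau\lambda_y$ is negative at $y$, so it is a roof.

#### 3.1.2 The fan

Write $B=R\cup\{p,p'\}$ with $|R|=n-2$, and let $o$ be the barycenter of $R$. The affine functions

$$X=\lambda_p+\lambda_{p'},\qquad Y=\lambda_p,\qquad Z=h_B/\tau-\lambda_{p'}$$

vanish on $R$. They are coordinates on the three-dimensional affine space through $o,p,p'$ and $o+e_n$, in which all new points will lie.

If $u,v$ are points of this space with independent $(X,Y)$-parts, then $\langle u,v\rangle=R\cup\{u,v\}$ is a base. Its height is the function $\tau(Z+cX+c'Y)$ that vanishes at $u$ and $v$. The weights on $u$ and $v$ of a point of this space are determined by its $(X,Y)$-part, and the remaining weight is shared equally by the points of $R$.

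We have $p=(1,1,0)$ and $p'=(1,0,-1)$. Let $t_i=2^{-i}$ and $\delta=t_{2K+2}$, and let $\mu>0$ be small, depending only on $K$. Put $q_0=p$ and add the points

$$q_i=(t_i,\ t_i^2,\ -\mu^2 i\,t_i)\quad(1\le i\le2K),\qquad a=(\delta,\tfrac34\delta,\mu),\qquad b=(\delta,\delta^2,\mu).$$

They satisfy $0<Y<X<1$ and $Z+X-Y>0$, so they are over $B$.

**Vertex pivots.** For $0\le i<2K$, $(\langle q_i,p'\rangle;q_{i+1})$ is a pivot. Indeed, the weights of $q_{i+1}$ on $q_i$ and $p'$ are $1/4$ and $t_i/4$. For $\mu=0$, the height divided by $\tau$ is $Z+X-Y/t_i$. At $q_j$ this equals $t_j(1-t_j/t_i)$, whose maximum $t_i/4$ is attained only for $j=i+1$. At $a$ and $b$ it is less than $\delta<t_i/4$, and on $R\cup\{p'\}$ it is zero. These strict inequalities persist for small $\mu$.

**Edge pivots.** For $1\le i\le2K$ let

$$g_i=\tau(Z+\mu^2iX).$$

This function vanishes on $R\cup\{q_i\}$. It takes the same value, greater than $\tau\mu$, at $a$ and $b$. It is at most $2K\tau\mu^2$ at every $q_j$, and it is negative at $p'$. Hence it exposes $\{a,b\}$.

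The segment $(a,b)$ crosses the hyperplane $Y=t_iX$ at the point $(\delta,\delta t_i,\mu)$. The $(X,Y)$-part of this point is $\delta/t_i\in(0,1)$ times that of $q_i$, and $g_i$ is positive there. Also $g_{i+1}(q_i)>0$. For $1\le i<2K$ we therefore have the following three edge pivots on $[a,b]$.

| base | opposite point | witness | positive weights used below |
|---|---|---|---|
| $\langle q_i,q_{i+1}\rangle$ | $q_i$ | $g_{i+1}$ | $a$ on $q_i$, and $b$ on $q_{i+1}$ |
| $\langle a,q_{i+1}\rangle$ | $a$ | $g_{i+1}$ | $b$ on $q_{i+1}$ |
| $\langle q_i,b\rangle$ | $b$ | $g_i$ | $a$ on $q_i$ |

The last column holds because $Y/X$ decreases along $a,q_i,q_{i+1},b$. We keep these pivots for $i=2k+1$, $0\le k<K$, and call them *route $k$*.

**Output.** The output is $B'=\langle a,b\rangle$. Its height $\tau(Z-\mu X/\delta)$ is negative at $p'$ and at every $q_i$, so $B'$ is a roof. Finally,

$$g_i=h_{B'}+c_iX,\qquad c_i=\tau(\mu/\delta+\mu^2i),\qquad 0<c_1<\dots<c_{2K}. \tag{3}$$

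### 3.2 Selecting among many points with few constraints

The next statement is a variant of [2, Theorem 3.6], where the construction uses the deformed products of Amenta and Ziegler [1]. The folding idea appears in Ben-Tal and Nemirovski [3]. We give a direct proof, because we need a particular form of the inequalities.

**Proposition 4** *In $\mathbb R^n$ with coordinates $(W,U,\xi)$, $\xi\in\mathbb R^{n-2}$, there is a system of at most $nK$ inequalities of the form $-W+\ell(U,\xi)\le c$, with $\ell$ linear, that has the following property. For each integer $0\le\theta<K^{\lfloor n/2\rfloor}$ there is a solution $z_\theta$ with $U=\theta$ such that $2\theta U-W$ is a positive combination of $n$ independent left-hand sides of inequalities tight at $z_\theta$.*

**Proof.** Let $J=\lfloor n/2\rfloor$. We use variables $U_j,W_j$ for $1\le j\le J$ and put $U_0=0$. For even $n$ put $W_0=0$. For odd $n$, let $W_0$ be a further variable, subject to $W_0\ge0$. Define

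$$E_j(t)=W_j-2tU_j+t^2,\qquad I_j=[-\tfrac12,\,K^j-\tfrac12].$$

Cut $I_j$ into $K$ equal pieces, and let $\pi_j:I_j\to I_{j-1}$ be a continuous map that sends each piece isometrically onto $I_{j-1}$. This map is 1-Lipschitz and sends integers to integers. The function

$$D_j(t)=E_j(t)-E_{j-1}(\pi_j(t))$$

is affine in $t$ on each piece. We impose $D_j(t)\ge0$ at the $K+1$ endpoints of the pieces. In all there are at most $J(K+1)+1\le nK$ inequalities.

Given $\theta$, put $\theta_J=\theta$ and $\theta_{j-1}=\pi_j(\theta_j)$, so that $\theta_0=0$. Let $z_\theta$ be the point with $U_j=\theta_j$ and $W_j=\theta_j^2$. At this point

$$D_j(t)=(t-\theta_j)^2-(\pi_j(t)-\pi_j(\theta_j))^2\ge0,$$

so $z_\theta$ is a solution. Identically in the variables,

$$E_J(\theta)=W_0+\sum_{j=1}^J D_j(\theta_j).$$

The integer $\theta_j$ is interior to a piece, so $D_j(\theta_j)$ is a positive combination of two slacks. Thus $E_J(\theta)$ is a positive combination of $n$ slacks. They all vanish at $z_\theta$, since $E_J(\theta)$ does. They are independent, because the two equations of level $j$ determine $(U_j,W_j)$ from $(U_{j-1},W_{j-1})$.

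It remains to choose the coordinates. Let $d$ be the direction in which the $U_j$ are constant and $W_j$ grows at rate $j/J$ for even $n$, or $(j+1)/(J+1)$ for odd $n$. Every slack increases strictly along $d$. Take $W=W_J$ and $U=U_J$, and let $\xi$ complete $U$ to a basis of the forms vanishing on $d$. Every slack then has a positive coefficient of $W$, which we scale to one. □

### 3.3 The instance

Fix $r$ with $1\le r\le\lfloor n/2\rfloor$. We first build a *skeleton*, and then replace some of its points by clusters of size $O(\eta)$. All other choices are independent of $\eta>0$, which is taken small at the end.

**Step 1 (skeleton).** Call $n-2$ points of $B_0$ *registers* and the other two *work points*. A point of an output inherits the role of the point it replaces. A *round* on a register consists of a fan on the two work points, followed by a stack that replaces this register. Perform $r$ rounds on the first register, then $r$ on the second, and so on. Finish with one more fan and $K$ stacks. The first of these stacks replaces the point $b$ of that fan, and each later one replaces the point just added.

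For a given round we use the following notation. The output of its fan is $B$, with work points $a,b$. Its stack replaces $y$ by $w$. We put $\gamma=\bar h_B$, and $\gamma^+$ denotes the corresponding form for the output of the next fan. The height of $B-y+w$ is zero at $a$ and negative at $y$. By taking the parameter $\tau$ of the next fan small enough, we can therefore ensure that

$$\gamma^+(a-y)>0. \tag{4}$$

In the $j$-th round of a register we put $L=K^{j-1}$. For the last fan we put $L=1$ and define $\gamma$ from its output in the same way.

**Step 2 (clusters of the fans).** For each fan, choose vectors $d_0=0,d_1,\dots,d_{K-1}$ with

$$\gamma(d_{k+1}-d_k)=-L,\qquad \bar X(d_{k+1}-d_k)=\frac{2L}{c_{2k+2}+c_{2k+3}}.$$

This is possible because $\gamma$ and $\bar X$ are independent. By (3), $\bar g_i(d_{k+1}-d_k)$ is negative for $i\le2k+2$ and positive for $i\ge2k+3$. Hence both $\bar g_{2k+1}$ and $\bar g_{2k+2}$ expose $\{d_k\}$ in $\{d_0,\dots,d_{K-1}\}$.

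For each of these two witnesses, put in $\mathcal L$ a certificate whose forms are close enough to it to expose $\{d_k\}$ as well. Replace $a$ and $b$ by the clusters

$$a_k=a+\eta d_k,\qquad b_k=b+\eta d_k\qquad(0\le k<K).$$

**Step 3 (clusters of the registers).** For each round, complete $\gamma$ to a basis $\gamma,\chi_1,\dots,\chi_{n-2}$ of the forms vanishing on $a-y$. Put $\kappa=1/\gamma^+(a-y)$, which is positive by (4). Define affine coordinates $(W,U,\xi)$ by

$$\gamma(x-w)=-\tfrac12\kappa\eta^2W,\qquad \gamma^+(x-w)=\eta U,\qquad \chi_i(x-w)=\eta^{3/2}\xi_i. \tag{5}$$

Replace $w$ by the cluster of points $w_\theta$, $0\le\theta<KL$, whose coordinates are the $z_\theta$ of Proposition 4. Then $w_\theta-w=O(\eta)$ and $\gamma^+(w_\theta-w)=\eta\theta$.

Put in $\mathcal L$ the linear parts, in the variable $x$, of the left-hand sides of Proposition 4, multiplied by $\kappa\eta^2/2$. Each of these forms equals $\gamma+O(\eta^{1/2})$.

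**Step 4 (remaining pivots).** For each vertex pivot of a fan or of the last $K$ stacks, put in $\mathcal L$ a certificate whose forms all expose the pivot point in the skeleton.

Let $V$ be the resulting set of points. A skeleton point that was not replaced is its own cluster. In the first round of a register we write $y_0=y$. A *version* of a base of the skeleton is obtained by choosing one point in the cluster of each of its points.

**Proposition 5** *Let $\eta$ be small, and let $\tilde B$ be any version of the base of one of the pivots of the skeleton. Then $\tilde B$ is the base of a pivot in $V$ that has a certificate in $\mathcal L$, as follows.*

*(a) A vertex pivot of a fan or of the last $K$ stacks keeps its pivot point.*

*(b) An edge pivot of route $k$ becomes $(\tilde B;a_k,b_k)$.*

*(c) The stack pivot of a round becomes $(\tilde B;w_{\theta+Lk})$ when $\tilde B$ contains $y_\theta$ and $a_k$.*

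*Weights that are positive in the skeleton remain positive for all choices in the clusters.*

**Proof.** The conditions on positions and the positivity of weights are open conditions, and all points move by $O(\eta)$. The property of being a positive combination of $n$ independent forms is also open. Statement (a) follows.

In (b), a form of the certificate attains its maximum over $V$ in the clusters of the skeleton points that it exposes. Since it exposes $\{d_k\}$, it selects the index $k$ there. The first $n-1$ forms vanish on $b_k-a_k=b-a$, so they expose $\{a_k,b_k\}$. The other two expose $\{a_k\}$ and $\{b_k\}$. This proves (b).

For (c), let $\tilde\gamma=\bar h_{\tilde B}$, so that $\tilde\gamma=\gamma+O(\eta)$. We have $\gamma(y_\theta-y)=\eta\theta$. This is trivial in the first round of a register, and in later rounds it holds because $\gamma$ is the form $\gamma^+$ of the preceding round. We also have $\gamma(a_k-a)=-\eta Lk$. Put $\theta'=\theta+Lk$. Since $\tilde\gamma(a_k-y_\theta)=0$,

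$$\tilde\gamma(a-y)=\tilde\gamma(y_\theta-y)-\tilde\gamma(a_k-a)=\eta\theta'+O(\eta^2).$$

Expanding in the basis $\gamma,\gamma^+,\chi_1,\dots,\chi_{n-2}$ gives

$$\tilde\gamma=(1+O(\eta))\,\gamma+\kappa\eta\,(\theta'+O(\eta))\,\gamma^++\sum_iO(\eta)\,\chi_i.$$

By (5), the function $2\tilde\gamma(x-w)/(\kappa\eta^2)$, regarded as a linear form in $(W,U,\xi)$, tends to $2\theta'U-W$. By Proposition 4, for small $\eta$ the form $\tilde\gamma$ is a positive combination of $n$ independent forms of Step 3, each maximized over the cluster of $w$ at $w_{\theta'}$. These forms tend to $\gamma$, which exposes $\{w\}$ in the skeleton. Their maxima over all of $V$ are therefore attained at $w_{\theta'}$, and they are the required certificate. □

We now count forms and points. A fan contributes $2Kn+2K(n+1)\le5nK$ forms. The stack or stacks that follow it contribute at most $nK$. Hence

$$|\mathcal L|\le6nK\big((n-2)r+1\big). \tag{6}$$

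When $r=1$, each of the $n-1$ fans contributes $4K$ points and is followed by $K$ more. In that case

$$|V|=n+5K(n-1)\le6nK. \tag{7}$$

## 4 Worst-case results

In this section we count the simplices forced by the construction and compare the result with Proposition 1. For small $\eta$, the points of $V\setminus B_0$ are still over $B_0$. Fix such an $\eta$ as in Proposition 5, and then $M$ as in Proposition 2.

**Proposition 6** *Let $f(x)=-x_n^2$, and let $P$ be a polytope with $\operatorname{conv}V\subseteq P\subseteq Q\cap S(B_0)$. Every admissible run from $S(B_0)$ subdivides at least $K^{(n-2)r+2}$ distinct simplices.*

**Proof.** Say that a base $B$ is *reached* if $S(B)$ is generated. By (R2) and Proposition 2(a), the simplex of every reached pivot base is subdivided. By (R1) and Proposition 2(b), the subdivision point is the pivot point, or an end of the pivot edge that does not belong to the base. Proposition 2(c) identifies the sons.

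Suppose that a version of the input of a fan is reached, with register points $\tilde R$. Following the vertex pivots, we reach $\tilde R\cup\{q_i,q_{i+1}\}$ for every $1\le i<2K$. Take $i=2k+1$. By Proposition 5(b), the corresponding simplex is subdivided via $a_k$ or $b_k$.

- If it is $a_k$, then $\tilde R\cup\{a_k,q_{i+1}\}$ is reached, and the next subdivision point must be $b_k$.
- If it is $b_k$, then $\tilde R\cup\{q_i,b_k\}$ is reached, and the next subdivision point must be $a_k$.

In both cases the table of Section 3.1.2 shows that $\tilde R\cup\{a_k,b_k\}$ is reached. This holds for every $k$.

If the fan belongs to a round and $\tilde R$ contains $y_\theta$, the following stack replaces $y_\theta$ by $w_{\theta+Lk}$, by Proposition 5(c). The other registers are unchanged. The map $(\theta,k)\mapsto\theta+Lk$ sends $\{0,\dots,L-1\}\times\{0,\dots,K-1\}$ onto $\{0,\dots,KL-1\}$. By induction on the rounds, the input of the last fan is reached with each of the $K^{(n-2)r}$ combinations of register points.

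The last fan extends each combination by each pair $a_k,b_k$. The last $K$ stacks leave the registers and $a_k$ in place, and their $K$ inputs differ in the remaining point. This gives $K^{(n-2)r}\cdot K\cdot K$ distinct reached pivot bases. □

**Theorem 1** *Let $n\ge3$ and $N\ge12n$. There is a polytope of $\mathbb R^n$ with at most $N$ extreme points on which, for $f(x)=-x_n^2$, every admissible run subdivides at least*

$$\left\lfloor \frac N{6n}\right\rfloor^{\,n}$$

*distinct simplices. On any instance with at most $N$ extreme points, an admissible run subdivides at most $(n+1)(3N/n)^n$ distinct simplices.*

**Proof.** Take $r=1$, $K=\lfloor N/(6n)\rfloor$ and $P=\operatorname{conv}V$, rescaled as in Section 2.3. The lower bound follows from (7) and Proposition 6. The upper bound follows from Proposition 1, since $\binom{N+n}{n}\le(e(N+n)/n)^n\le(3N/n)^n$. □

**Theorem 2** *Let $n\ge3$ and $m\ge6n^3$. There is a polytope of $\mathbb R^n$ defined by at most $m$ inequalities on which, for $f(x)=-x_n^2$, every admissible run subdivides at least*

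$$\left\lfloor\frac m{3n^3}\right\rfloor^{\,(n-2)\lfloor n/2\rfloor+2}$$

*distinct simplices. For fixed $n$, an admissible run on any instance with $m$ constraints subdivides $O(m^{n\lfloor n/2\rfloor})$ distinct simplices.*

**Proof.** Take $r=\lfloor n/2\rfloor$, $K=\lfloor m/(3n^3)\rfloor$ and $P=Q\cap S(B_0)$, rescaled in the same way. By (6), the number of inequalities is at most

$$3nK(n^2-2n+2)+n+1\le3n^3K\le m.$$

Proposition 6 gives the lower bound. Proposition 1 and the estimate $N=O(m^{\lfloor n/2\rfloor})$ of [11] give the upper bound. □

The proof has three further consequences.

**Evaluations.** In Theorem 2, at least $K^{\lfloor n/2\rfloor}$ distinct extreme points serve as subdivision points. For fixed $n$, the number of evaluations of $f$ therefore also attains its largest possible order, $m^{\lfloor n/2\rfloor}$.

**Tolerances.** For any prescribed $\rho\ge1$, the instances can be chosen so that all simplices used in the proof satisfy $\alpha(S)<\rho f^*<0$. The lower bounds then remain valid if (R2) is required only for such simplices. A prescribed relative tolerance thus does not remove them.

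**Strict concavity.** For a fixed $P$, the proof of Proposition 2 depends on $f$ only through finitely many strict inequalities. The lower bounds therefore also hold for $-x_n^2-\varepsilon\|x\|^2$ with small $\varepsilon>0$.

## 5 Repeated simplices and the planar case

The algorithm of [13] keeps a list $\mathcal Cover$ of waiting simplices and a list $\mathcal Done$ of processed simplices whose bound equals the current one. It discards a son found in $\mathcal Done$. A second search, in $\mathcal Cover$, is added in [13, Section 5] for efficiency. We first examine the role of equal bounds, then that of the second search, and finally the case $n=2$.

### 5.1 Strict monotonicity

The following is a strict form of [13, Proposition 2], obtained from the same duality argument.

**Proposition 7** *Suppose that $\alpha(S)<f^*$ and that $\omega(S)$ is unique. Let $S'$ be a son of $S$, under (R1), in which $v$ replaces $y$. If $\omega(S)$ has a positive barycentric coordinate on $y$, then $\alpha(S')>\alpha(S)$.*

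**Proof.** Linear programming duality gives an affine function $\varphi$ with $\varphi\ge\alpha(S)$ on $P$ and $\varphi\le f$ at the vertices of $S$. It equals $\alpha(S)$ at $\omega(S)$, and hence on the smallest face containing that point. So $\varphi(v)=\alpha(S)<f(v)$.

It follows that $f_{S'}\ge\alpha(S)$ on $S'\cap P$, with equality only at points whose coordinate on $v$ is zero. Such a point would lie in $S$, minimize $f_S$ over $S\cap P$, and have coordinate zero on $y$. This contradicts the assumptions. □

At an edge pivot, Meyer's point $\omega'(S)$ is the end of the edge with a negative coordinate on the opposite point. This follows from the positive combination in the proof of Proposition 2. Under his rule, a route therefore passes through $\langle q_i,q_{i+1}\rangle$, $\langle q_i,b\rangle$ and $\langle a,b\rangle$, and the opposite point is never the one removed.

By Proposition 7, the bound then increases strictly at every step followed in Proposition 6. Thus, under Meyer's rule, the lower bounds of Theorems 1 and 2 would hold even if every son with an unchanged bound could be eliminated at no cost.

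### 5.2 Repeated simplices

**Theorem 3** *Let $n\ge3$ and $N\ge n+2$. There is a polytope of $\mathbb R^n$ with at most $N$ extreme points on which, for $f(x)=-x_n^2$, Meyer's algorithm without the search in $\mathcal Cover$ performs at least $2^{\lfloor(N-n)/2\rfloor}$ iterations. This holds for every resolution of ties and every choice of subdivision points satisfying (R1).*

**Proof.** We use a third module. With the notation of Section 3.1.2, take instead the coordinates $X=9\lambda_p$, $Y=9\lambda_{p'}$ and $Z=h_B/\tau$. Then $p=(9,0,0)$ and $p'=(0,9,0)$. Add the points $w=(4,4,4)$ and $a=(2,1,3)$, which are over $B$.

There are two vertex pivots. The first is $(\langle p,p'\rangle;w)$, with witness $\tau Z$. The second is $(\langle p,w\rangle;a)$, with witness $\tau(Z-Y)$; the weights of $a$ on $p$ and $w$ are $1/9$ and $1/4$.

The function $\tau(Z-\frac{11}{10}X+\frac1{10}Y)$ vanishes on $R\cup\{w\}$, equals $\frac9{10}\tau$ at $a$ and $p'$, and is negative at $p$. The point $\frac9{10}a+\frac1{10}p'$ has $(X,Y)$-part $\frac9{20}$ times that of $w$. Hence $(\langle w,p'\rangle;a,p')$ and $(\langle a,w\rangle;a,p')$ are edge pivots, with opposite points $p'$ and $a$ respectively. In each of them only one end of the edge can enter, and it has positive weight on $w$.

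The output is $\langle a,p'\rangle$, whose height $\tau(Z-\frac32X)$ is negative at $p$ and $w$. Two paths lead from the input to the output:

$$\langle p,p'\rangle\to\langle w,p'\rangle\to\langle a,p'\rangle,\qquad \langle p,p'\rangle\to\langle p,w\rangle\to\langle a,w\rangle\to\langle a,p'\rangle.$$

Attach $T=\lfloor(N-n)/2\rfloor$ such modules in sequence, let $P$ be the convex hull of all the points, and choose $M$ by Proposition 2. Both paths are forced in each module. By Proposition 7, the bound increases strictly at each arrow.

Consider the initial sequence of iterations in which the selected simplex has bound less than $f^*$. During it the selected bounds do not decrease, since no son has a smaller bound than its father [13, Proposition 2]. So $\mathcal Done$ contains only simplices with the bound of the current father, and no son along the arrows is found there. Since the smallest bound is selected first, this sequence cannot end while a copy of a pivot simplex is waiting.

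Each module therefore doubles the number of copies. The input of the last module and its two displayed sons are each subdivided at least $2^{T-1}$ times, which gives more than $2^T$ iterations. □

In dimension three, discarding all repeated simplices thus reduces the worst case from exponential to $\Theta(N^3)$ iterations.

### 5.3 The plane

The restriction $n\ge3$ in the preceding theorems is necessary.

**Theorem 4** *For $n=2$, every admissible run has at most $21N+1$ iterations, repetitions included.*

**Proof.** Call a vertex of $S_0$ *outer* if it is not in $P$. Every subdivided triangle has an outer vertex, and a subdivision introduces none. Given an outer vertex $s$, call a point of $P$ *visible* if it is the first point of $P$ on its ray from $s$. All these rays lie in an angle smaller than $\pi$. Below, $v$ is the subdivision point of the triangle $S$, and $\omega=\omega(S)$.

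*One outer vertex.* Let $S$ have vertices $s,a,b$, with $a,b\in P$. Let $\nu(S)$ be the number of visible extreme points strictly inside the angle $asb$, plus the number of invisible points among $a,b$. We claim that the values of $\nu$ for the sons containing $s$ add up to at most $\nu(S)-1$.

By (R3), $f(a)$ and $f(b)$ exceed $\alpha(S)$, so $f(s)<\alpha(S)$. Hence $\omega$ is visible, and so is every point of the smallest face containing it. If $v$ is strictly inside the angle, it splits the angle in two and the claim holds.

Otherwise $v$ is on or beyond one of the bounding rays, say $sa$. The segment $[\omega,v]$ meets this ray at a visible point, which is either $v$ or relatively interior to an edge. That point is not $a$, so $a$ is invisible. The only son containing $s$ is $svb$, and the rays added to the open angle meet the relative interior of a visible edge. They therefore carry no visible extreme point, and $\nu$ decreases by one.

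This proves the claim. It follows that $S$ and its descendants account for at most $\nu(S)$ iterations.

*Two outer vertices.* Let $S$ have vertices $s,t,a$, with $a\in P$, and barycentric coordinates $\lambda_s,\lambda_t,\lambda_a$. We have $\lambda_a\ge0$ on $P$. At most one son keeps both $s$ and $t$, so the descendants of this kind form a chain. Along the chain, $f_S$ increases strictly on the interior of $S_0$, because $f(v)>f_S(v)$. The chain therefore has at most $N$ members.

Let $c(a)$ be the number of extreme points $x$ visible from $s$ with $\angle tsx<\angle tsa$. If $\lambda_t(v)>0$, then $c(v)\le c(a)$ and the son $sav$ splits off, with $\nu\le c(a)-c(v)+2$. If $\lambda_t(v)=0$, then $c(v)=c(a)$. We show that $c(v)=c(a)$ also when $\lambda_t(v)<0$.

In that case $\lambda_s(v)>0$. Otherwise $a$ would be a convex combination of $s,t,v$, and concavity would give $f(v)\le f_S(v)$, contrary to (R1).

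Since $v\notin S$, the point $\omega$ is not extreme in $P$. Nor is it interior to $P$: it would then minimize $f_S$ over $S$ and, as $f(a)>\alpha(S)$, lie on the side $st$ of $S_0$. So $\omega$ is relatively interior to an edge with end $v$.

The segment $[\omega,v)$ contains a point with $\lambda_t=0$, and this point lies strictly between $s$ and $a$. The edge is therefore visible from $s$. Its relative interior meets every ray from $sa$ up to, but excluding, $sv$. Hence $c(v)=c(a)$.

Summing along the chain, the triangles that split off with vertex $s$ have total $\nu$ at most $N+2N$. The same holds for $t$. Thus $S$ and its descendants account for at most $7N$ iterations.

Finally, a triangle with three outer vertices is $S_0$ itself, and it has at most three sons, each with two outer vertices. This gives the bound $21N+1$. □

## 6 Conclusion

For fixed $n\ge3$, the simplicial covering algorithm subdivides $\Theta(N^n)$ distinct simplices in the worst case. This remains true for any selection order and any choice of an extreme point in the smallest face containing $\omega(S)$. A better guarantee requires a change outside these choices, for example a stronger bound, a test that removes simplices covered by others, or subdivision points outside that face.

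In terms of the number of constraints, the exponent is exactly $3$ in dimension three. For $n\ge4$, our lower and upper exponents differ by $2\lfloor n/2\rfloor-2$, because the two work points record only $K$ values each. We do not know whether this gap can be closed.
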